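\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts, enumerate}

\title[From the Schr\"odinger problem to optimal transport]
{A short way from the Schr\"odinger problem to the Monge-Kantorovich problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\pf{_{\#}}
\newcommand\XX{\mathcal{X}}
\newcommand\XXX{\XX^2}
\newcommand\PX{\mathrm{P}(\XX)}
\newcommand\PXX{\mathrm{P}(\XXX)}
\newcommand\PO{\mathrm{P}(\Omega)}
\newcommand\CC{\mathcal{C}}
\newcommand\Ph{\widehat{P}}
\newcommand\pih{\widehat{\pi}}
\newcommand{\Step}[1]{\par\medskip\noindent $\bullet$\ \textit{Proof of #1.}\ }

\begin{document}

\begin{abstract}
This note gives a short proof of L\'eonard's theorem: when the reference
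dynamics obeys a large deviation principle from each starting point, the
rescaled Schr\"odinger problems converge to a Monge-Kantorovich problem.
The static and dynamic statements are obtained together, on arbitrary
Polish spaces and with possibly infinite costs. One truncation of the
density yields both the lower bound and the compactness, and the recovery
sequence is given by a formula. No duality is used. The joint lower
semicontinuity of the cost, which is assumed in the original theorem,
turns out to be unnecessary.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Our purpose is to prove by elementary means the main results of
L\'eonard's article \cite{Leo12}, which are its Theorems 3.3, 3.6 and
3.7.\footnote{All references to \cite{Leo12} are to the arXiv version of
November 2010.} They appear below as Theorems \ref{thm-static},
\ref{thm-dynamic} and \ref{thm-link}. The first of these is the main
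theorem.

Two ways of coupling probability measures $\mu_0$ and $\mu_1$ on a Polish
space $\XX$ are to be compared. In the Monge-Kantorovich problem, one
looks for a coupling $\pi$ with the least average cost $\int c\,d\pi$. In
the Schr\"odinger problem, one looks for a coupling with the least
relative entropy $H(\pi|\rho^k)$, where
$\rho^k(dxdy)=\mu_0(dx)\rho^{k,x}(dy)$ describes a random motion with
noise level $1/k$. Suppose that $\rho^{k,x}$ gives a mass of order
$e^{-kc(x,y)}$ to the vicinity of $y$, in the sense of large deviations.
L\'eonard's theorem asserts that the second problem, divided by $k$,
converges to the first, provided that $\mu_1$ is replaced by suitable
approximations $\mu_1^k$. The same holds for laws of paths, with
reference processes $R^{k,x}$ and a cost $C$ on the path space.

The difficulty lies in the weakness of the hypothesis. There is no
formula for the reference measures, they are merely measurable in $x$,
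the large deviation estimates are not uniform in $x$, and the initial
marginal must be kept exactly equal to $\mu_0$.

\subsection*{An informal presentation of the proof}
Let $R^k=\int R^{k,x}\mu_0(dx)$ and let $P^k=e^{kh_k}R^k$ have the
initial marginal $\mu_0$. Its rescaled entropy is the mean of $h_k$ under
$P^k$. For any event $F$ and any level $a$,
\[
 P^k(F\cap\{h_k\le a\})\le\int_\XX\min\{1,e^{ka}R^{k,x}(F)\}\,\mu_0(dx).
\]
The integrand is bounded by $1$, so that no uniformity in $x$ is needed
to pass to the limit. We learn that the mass which sits on $\{h_k\le a\}$
must approach $\{C\le a\}$. This gives the tightness of sequences with
bounded rescaled entropy. After an integration in $a$, it also shows that
the rescaled entropy is asymptotically at least the average cost.

For the opposite inequality, draw a path $\omega$ from a given law $P$.
Replace it by a reference path with the same starting point, conditioned
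to stay in a ball around $\omega$. We take the smallest radius $r$ for
which the entropic price of this conditioning is at most
$k(C(\omega)+r)$. The entropy bound and the initial constraint then hold
by construction, and the large deviation lower bound says that the radius
tends to zero.

\subsection*{Presentation of the results}
These two arguments prove Proposition \ref{prop-main}, from which the
three theorems follow in a few lines each. The only results which we
quote are the textbook facts listed in the Appendix.

We do not assume that the cost is jointly lower semicontinuous. This
shortens the passage from the dynamic to the static problem, because the
equality of their values now follows from the uniqueness of a
$\Gamma$-limit. It is also needed there. Theorem 3.7 of \cite{Leo12}
contains the auxiliary assertion that the static cost derived from $C$ is
lower semicontinuous, and this can fail, see Remark \ref{rem-lsc}. All
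the other assertions of the three theorems are proved here.

\subsection*{Literature}
The zero-noise limit was obtained by Mikami \cite{Mik04} for the Brownian
motion. The general theorem is due to L\'eonard \cite{Leo12}, after
related results under stronger hypotheses in \cite{DG94,Leo07}. His proof
represents the entropy as a convex conjugate on the dual of
$\mathrm{C}_b(\Omega)$ and applies the Laplace-Varadhan principle. It
then relies on two $\Gamma$-convergence theorems established for the
purpose \cite[Sections 6 and 7]{Leo12}, and on a Kantorovich duality for
the link between the two problems. None of these tools is used below.

Direct proofs are known when the reference measure is explicit. Carlier,
Duval, Peyr\'e and Schmitzer \cite{CDPS17} treat the quadratic cost by a
block approximation; see also \cite[Section 5]{Nutz22} for entropic
penalizations of other costs. Baradat and Monsaingeon \cite{BM20} treat
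the Brownian motion on the torus by means of Brownian bridges and of the
heat flow. These methods can keep both marginals fixed, but they use the
form of the reference measure and do not cover the general theorem.

The closest works are those of Mariani and Kraaij. Mariani
\cite[Theorems 3.3--3.5]{Mar18} characterizes large deviations by the
$\Gamma$-convergence of rescaled entropies. This corresponds to the case
of Proposition \ref{prop-main} where $\mu_0$ is a Dirac mass. The idea of
conditioning on a small ball is found there. He treats Dirac limits
first, and reaches general limits by Jensen's inequality for the
$\Gamma$-upper limit and by refining partitions for the lower limit.
Kraaij \cite[Section 5.1.2]{Kra20} constructs conditional recovery
sequences. He disintegrates the target law, takes a recovery sequence for
each $x$, and uses it only when its entropy is not too large. Letting the
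radius depend on the path allows us to do without these successive steps.

The other ingredients also have well-known origins. Truncating a
normalized log-likelihood ratio is the basic device of the information
spectrum method \cite{Han03}. Reading a rate function off a base of the
topology is standard \cite[Section 4.1]{DZ98}. That a fixed marginal
makes continuity in the corresponding variable superfluous is the
principle behind stable convergence \cite{JM81}. Our tightness argument
follows the pattern of the proof that a coercive rate function on a
Polish space forces exponential tightness \cite{LS87}.

\subsection*{Organization of the paper}
Section \ref{sec-results} contains the statements and Section
\ref{sec-proofs} contains the proofs. The Appendix lists the standard
facts (A1)--(A4) on which they rely.

\subsection*{Notation}
The set $\mathrm{P}(E)$ of Borel probability measures on a Polish space
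$E$ carries the narrow topology, and $\phi\pf P$ is the image of $P$
under $\phi$. A \emph{kernel} is a family $(R^x)_{x\in\XX}$ in
$\mathrm{P}(E)$ such that $x\mapsto R^x(A)$ is Borel for each Borel set
$A$. The relative entropy is $H(P|R)=\int\log(dP/dR)\,dP$ if $P\ll R$,
and $+\infty$ otherwise. A function is \emph{coercive} if its sublevel
sets are compact. We write $\iota_A$ for the function equal to $0$ on $A$
and to $+\infty$ elsewhere, and $h^\pm=\max(\pm h,0)$.

\section{Statement of the main results}\label{sec-results}

\subsection*{$\Gamma$-convergence}
Functions $f_k$ on a metric space $\Gamma$-converge to $f$ if, for each
point $z$, one has $\liminf_k f_k(z_k)\ge f(z)$ for every sequence
$z_k\to z$, and $\limsup_k f_k(z_k)\le f(z)$ for at least one such
sequence. The latter is called a \emph{recovery sequence}; it satisfies
$f_k(z_k)\to f(z)$. These two conditions determine $f$.

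\subsection*{Large deviation principle}
A sequence $(m_k)$ in $\mathrm{P}(E)$ satisfies the large deviation
principle (LDP) with rate function $I:E\to[0,\infty]$ if
\[
 \liminf_k\frac1k\log m_k(U)\ge-\inf_U I,\qquad
 \limsup_k\frac1k\log m_k(F)\le-\inf_F I
\]
for all open sets $U$ and closed sets $F$. We refer to these inequalities
as the LD lower bound and the LD upper bound.

\subsection*{Static version}
A Polish space $\XX$ and a measure $\mu_0\in\PX$ are fixed throughout.
For each $k\ge1$, let $(\rho^{k,x})_{x\in\XX}$ be a kernel in $\PX$ and
put $\rho^k(dxdy)=\mu_0(dx)\rho^{k,x}(dy)$. Let $c:\XXX\to[0,\infty]$.
The hypothesis is the following.
\begin{itemize}
\item[(H$_{01}$)] For each $x\in\XX$, the sequence $(\rho^{k,x})_{k\ge1}$
satisfies the LDP with the coercive rate function $c(x,\cdot)$.
\end{itemize}
We shall see that it forces $c$ to be Borel. Denote by $\pi_0,\pi_1$ the
marginals of $\pi\in\PXX$. For $\nu\in\PX$, let $T^k_{01}(\nu)$ and
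$T_{01}(\nu)$ be the values of the problems
\begin{align}
 \frac1kH(\pi|\rho^k)\to\min;&\quad \pi\in\PXX:\ \pi_0=\mu_0,\ \pi_1=\nu,
 \tag{S$^k_{01}$}\label{S01}\\
 \int_{\XXX}c\,d\pi\to\min;&\quad \pi\in\PXX:\ \pi_0=\mu_0,\ \pi_1=\nu.
 \tag{MK}\label{MK}
\end{align}

\begin{theorem}\label{thm-static}
Assume \textup{(H$_{01}$)} and let $\mu_1\in\PX$.
\begin{enumerate}
\item The functions $T^k_{01}$ $\Gamma$-converge to $T_{01}$ on $\PX$.
Hence there are measures $\mu_1^k\to\mu_1$ such that
$T^k_{01}(\mu_1^k)\to T_{01}(\mu_1)\in[0,\infty]$.
\item Suppose that $T_{01}(\mu_1)<\infty$ and take any such sequence
$(\mu_1^k)$. The solutions of \eqref{MK} with $\nu=\mu_1$ form a nonempty
convex compact set. For all large $k$, \eqref{S01} with $\nu=\mu_1^k$ has
exactly one solution $\pih^k$. The sequence $(\pih^k)$ is relatively
compact and all its limit points solve \eqref{MK}. If \eqref{MK} has only
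one solution $\pih$, then $\pih^k\to\pih$.
\end{enumerate}
\end{theorem}

\subsection*{Dynamical version}
Let $\Omega$ be a Polish space with two continuous maps
$X_0,X_1:\Omega\to\XX$. In \cite{Leo12}, $\Omega$ is $C([0,1],\XX)$ or
the Skorokhod space $D([0,1],\XX)$, and $X_0,X_1$ are the endpoints of
the path. We write $\omega_i=X_i(\omega)$, $P_i=(X_i)\pf P$ and
$P_{01}=(X_0,X_1)\pf P$.

For each $k\ge1$, let $(R^{k,x})_{x\in\XX}$ be a kernel in $\PO$ such
that $R^{k,x}(X_0=x)=1$, and put $R^k=\int_\XX R^{k,x}\mu_0(dx)$. Let
$C:\Omega\to[0,\infty]$. The hypothesis becomes:
\begin{itemize}
\item[(H)] For each $x\in\XX$, the sequence $(R^{k,x})_{k\ge1}$ satisfies
the LDP with the coercive rate function $C^x=C+\iota_{\{X_0=x\}}$.
\end{itemize}
By Lemma \ref{lem-cost} below, $C$ is then Borel. For $P\in\PO$, set
\[
 \CC^k(P)=\frac1kH(P|R^k)+\iota_{\{P_0=\mu_0\}},\qquad
 \CC(P)=\int_\Omega C\,dP+\iota_{\{P_0=\mu_0\}}.
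\]

\begin{proposition}\label{prop-main}
Under \textup{(H)}, the following statements hold. In \textup{(a)} and
\textup{(b)}, $k$ may run through any infinite set of positive integers.
\begin{enumerate}[(a)]
\item If $P^k\to P$, then $\liminf_k\CC^k(P^k)\ge\CC(P)$.
\item If $\sup_k\CC^k(P^k)<\infty$, then $(P^k)$ is relatively compact.
\item For each $P\in\PO$, there are $P^k\to P$ with
$\limsup_k\CC^k(P^k)\le\CC(P)$.
\item The function $\CC$ is coercive.
\end{enumerate}
In particular, $\CC^k$ $\Gamma$-converges to $\CC$ on $\PO$.
\end{proposition}

For $\nu\in\PX$, let $T^k(\nu)$ and $T(\nu)$ be the values of
\begin{align}
 \CC^k(P)\to\min;&\quad P\in\PO:\ P_1=\nu,\tag{S$^k$}\label{Sk}\\
 \CC(P)\to\min;&\quad P\in\PO:\ P_1=\nu.
 \tag{MK$_{\mathrm{dyn}}$}\label{MKdyn}
\end{align}

\begin{theorem}\label{thm-dynamic}
Assume \textup{(H)} and let $\mu_1\in\PX$.
\begin{enumerate}
\item The functions $T^k$ $\Gamma$-converge to $T$ on $\PX$. Hence there
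are measures $\mu_1^k\to\mu_1$ such that
$T^k(\mu_1^k)\to T(\mu_1)\in[0,\infty]$.
\item Suppose that $T(\mu_1)<\infty$ and take any such sequence
$(\mu_1^k)$. The solutions of \eqref{MKdyn} with $\nu=\mu_1$ form a
nonempty convex compact set. For all large $k$, \eqref{Sk} with
$\nu=\mu_1^k$ has exactly one solution $\Ph^k$. The sequence $(\Ph^k)$ is
relatively compact and all its limit points solve \eqref{MKdyn}. If
\eqref{MKdyn} has only one solution $\Ph$, then $\Ph^k\to\Ph$.
\end{enumerate}
\end{theorem}

\subsection*{From the dynamic to the static version}
Dynamic data induce static data by the formulas
\begin{equation}\label{eq-induced}
 \rho^{k,x}=(X_1)\pf R^{k,x},\qquad
 c(x,y)=\inf\{C(\omega):\omega_0=x,\ \omega_1=y\}.
\end{equation}
Let $\Gamma^{xy}=\{\omega:\omega_0=x,\ \omega_1=y,\ C(\omega)=c(x,y)\}$
be the set of geodesics from $x$ to $y$. The bridges $P^{xy}$ and
$R^{k,xy}$ are the conditional laws of $P$ and $R^k$ given
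$(X_0,X_1)=(x,y)$.

\begin{theorem}\label{thm-link}
Assume \textup{(H)} and define $\rho^{k,x}$ and $c$ by
\eqref{eq-induced}.
\begin{enumerate}
\item Hypothesis \textup{(H$_{01}$)} holds, so that Theorem
\ref{thm-static} applies. Moreover, $T^k=T^k_{01}$ for all $k$, and
$T=T_{01}$.
\end{enumerate}
Now let $T(\mu_1)<\infty$, and take $\mu_1^k$, $\pih^k$ and $\Ph^k$ as in
the preceding theorems.
\begin{enumerate}
\item[(2)] For all large $k$, $\Ph^k=\int_{\XXX}R^{k,xy}\,\pih^k(dxdy)$.
\item[(3)] With $\nu=\mu_1$, a measure $P\in\PO$ solves \eqref{MKdyn} if
and only if $P_{01}$ solves \eqref{MK} and $P^{xy}(\Gamma^{xy})=1$ for
$P_{01}$-almost every $(x,y)$. If \eqref{MK} has only one solution $\pih$
and $\Gamma^{xy}=\{\gamma^{xy}\}$ for $\pih$-almost every $(x,y)$, then
$\Ph=\int_{\XXX}\delta_{\gamma^{xy}}\,\pih(dxdy)$ is the only solution of
\eqref{MKdyn}, and $\Ph^k\to\Ph$.
\end{enumerate}
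\end{theorem}

\begin{remark}\label{rem-lsc}
The cost $c$ in \eqref{eq-induced} need not be lower semicontinuous, even
if $C$ is. Take $\XX=[0,\infty)$ and either of the two path spaces. Put
$\sigma^0\equiv0$ and $\sigma^x_t=x+\min(1,t/x)$ for $x>0$.

The set $\Sigma=\{\sigma^x:x\ge0\}$ is closed. Indeed, suppose that
$\sigma^{x_n}\to\omega$, so that $x_n\to\omega_0$. If $\omega_0>0$, then
$\sigma^{x_n}\to\sigma^{\omega_0}$ uniformly. If $\omega_0=0$ and
infinitely many $x_n$ were positive, we would get $\omega_t=1$ at every
continuity point $t>0$ of $\omega$, against the right continuity at $0$.
Hence $\omega=\sigma^{\omega_0}$ in both cases.

Thus $C=\iota_\Sigma$ is lower semicontinuous, and (H) holds with
$R^{k,x}=\delta_{\sigma^x}$. However, $c(x,x+1)=0$ for $0<x\le1$, whereas
$c(0,1)=\infty$.
\end{remark}

\section{Proofs of the results of Section \ref{sec-results}}\label{sec-proofs}

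\subsection*{Proof of Proposition \ref{prop-main}}
Fix a complete compatible metric $d\le1/2$ on $\Omega$, with open balls
$B(\omega,r)$, and a countable base $(U_j)_{j\ge1}$ of open sets. For a
Borel set $F\subset\Omega$ and $a\ge0$, define the Borel sets
\[
 D_a(F)=\Big\{x\in\XX:\limsup_k\frac1k\log R^{k,x}(F)<-a\Big\},\qquad
 F^a=F\cap\{X_0\in D_a(F)\}.
\]
The infimum of a coercive function on a closed set is attained whenever
it is finite. Therefore, the LD upper bound gives
\begin{equation}\label{eq-upper}
 F\text{ closed and }F\cap\{C^x\le a\}=\emptyset
 \quad\Longrightarrow\quad x\in D_a(F).
\end{equation}

\begin{lemma}\label{lem-cost}
For all $a\ge0$, $\{C>a\}=\bigcup_jU_j^a$. In particular, $C$ is Borel.
\end{lemma}

\begin{proof}
Let $\omega\in\Omega$ and $x=\omega_0$. If $\omega\in U_j^a$, the LD
lower bound gives $C(\omega)\ge\inf_{U_j}C^x>a$. Conversely, if
$C(\omega)>a$, then $\omega$ lies in some $U_j$ whose closure misses the
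closed set $\{C^x\le a\}$. By \eqref{eq-upper},
$x\in D_a(\overline{U_j})\subset D_a(U_j)$.
\end{proof}

The next lemma is the estimate behind both (a) and (b).

\begin{lemma}\label{lem-key}
Let $(P^k)$ satisfy $\CC^k(P^k)<\infty$ for each $k$, and put
$h_k=\frac1k\log(dP^k/dR^k)$. Then
\begin{equation}\label{eq-mean}
 \int_\Omega h_k^+\,dP^k\le\CC^k(P^k)+1/k,
\end{equation}
and for every Borel set $F\subset\Omega$ and every $a\ge0$,
\begin{equation}\label{eq-key}
 \lim_kP^k(F^a\cap\{h_k\le a\})=0.
\end{equation}
\end{lemma}

\begin{proof}
We have $\int h_k\,dP^k=\CC^k(P^k)$, and $\int h_k^-\,dP^k\le1/k$ because
$-t\log t\le1$. This proves \eqref{eq-mean}.

Since $R^{k,x}(X_0=x)=1$, for all Borel sets $A\subset\Omega$ and
$D\subset\XX$,
\[
 P^k(A\cap\{X_0\in D\})=\int_D\Big(\int_Ae^{kh_k}\,dR^{k,x}\Big)\mu_0(dx).
\]
For $A=\Omega$ the left-hand side is $\mu_0(D)$. Hence
$\int_\Omega e^{kh_k}\,dR^{k,x}=1$ for $\mu_0$-almost every $x$. Taking
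now $A=F\cap\{h_k\le a\}$ and $D=D_a(F)$, we get
\[
 P^k(F^a\cap\{h_k\le a\})\le\int_{D_a(F)}\min\{1,e^{ka}R^{k,x}(F)\}\,\mu_0(dx).
\]
The integrand tends to $0$ at each point of $D_a(F)$, and \eqref{eq-key}
follows by dominated convergence.
\end{proof}

\Step{(a)}
We may assume that the lower limit is finite. After an extraction, we may
also assume that it is a limit and that all the $\CC^k(P^k)$ are finite.
Then $P^k_0=\mu_0$ for all $k$, and $P_0=\mu_0$ since $X_0$ is
continuous.

Fix $a\ge0$ and $\varepsilon>0$. By outer regularity, there are open sets
$O_j\supset D_a(U_j)$ with
$\mu_0(O_j\setminus D_a(U_j))\le\varepsilon2^{-j}$. The sets
$G_m=\bigcup_{j\le m}(U_j\cap\{X_0\in O_j\})$ are open and increasing. By
Lemma \ref{lem-cost}, their union contains $\{C>a\}$. As $P^k_0=\mu_0$,
\[
 P^k(G_m)\le P^k(h_k>a)+\sum_{j\le m}P^k(U_j^a\cap\{h_k\le a\})+\varepsilon.
\]
Let $k\to\infty$, using the portmanteau theorem on the left and
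\eqref{eq-key} on the right. Then let $m\to\infty$ and $\varepsilon\to0$.
We obtain
\[
 P(C>a)\le\liminf_kP^k(h_k>a).
\]
Integrate over $a\in(0,\infty)$. Fatou's lemma and \eqref{eq-mean} give
\[
 \int_\Omega C\,dP\le\liminf_k\int_\Omega h_k^+\,dP^k\le\liminf_k\CC^k(P^k).
\]

\Step{(b)}
Let $M=\sup_k\CC^k(P^k)$, and let $(F_m)$ be a decreasing sequence of
closed sets with empty intersection. For any $a>0$,
\[
 P^k(F_m)\le\mu_0(\XX\setminus D_a(F_m))+P^k(F_m^a\cap\{h_k\le a\})+P^k(h_k>a).
\]
Hence, by \eqref{eq-key}, \eqref{eq-mean} and Markov's inequality,
\[
 \limsup_kP^k(F_m)\le\mu_0(\XX\setminus D_a(F_m))+(M+1)/a.
\]
For each $x$, the compact set $\{C^x\le a\}$ misses $F_m$ when $m$ is
large. By \eqref{eq-upper}, the sets $D_a(F_m)$ increase to $\XX$.
Letting $m\to\infty$ and then $a\to\infty$, we find that
$\lim_m\limsup_kP^k(F_m)=0$. Since $P^k(F_m)\downarrow0$ for each fixed
$k$, it follows that $\lim_m\sup_kP^k(F_m)=0$.

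This implies tightness in the usual way. Take a dense sequence
$(\omega^i)$ and $\varepsilon>0$. For each $n\ge1$, the choice
$F_m=\Omega\setminus\bigcup_{i\le m}B(\omega^i,1/n)$ provides a finite
union $V_n$ of balls of radius $1/n$ such that
$P^k(V_n)\ge1-\varepsilon2^{-n}$ for all $k$. The set $\bigcap_nV_n$ is
totally bounded, so that its closure is compact, and it has mass at least
$1-\varepsilon$ under each $P^k$. We conclude with Prokhorov's theorem.

\Step{(c)}
If $\CC(P)=\infty$, take $P^k=P$. Otherwise, $P_0=\mu_0$ and $C<\infty$
$P$-almost everywhere. When $C(\omega)<\infty$, let $r_k(\omega)$ be the
smallest $r\in\{1,1/2,\dots,1/k\}$ such that
\begin{equation}\label{eq-radius}
 -\frac1k\log R^{k,\omega_0}(B(\omega,r))\le C(\omega)+r.
\end{equation}
The value $r=1$ is admissible since $B(\omega,1)=\Omega$. The function
$r_k$ is Borel since, for fixed $r$, both sides of \eqref{eq-radius} are
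Borel in $\omega$. For fixed $\omega$ and $r$, the LD lower bound shows
that \eqref{eq-radius} holds for all large $k$. Thus $r_k(\omega)\to0$,
and $\int r_k\,dP\to0$ by dominated convergence.

Put $B_k(\omega)=B(\omega,r_k(\omega))$; this ball has positive
$R^{k,\omega_0}$-measure by \eqref{eq-radius}. Define two probability
measures on $\Omega^2$ by
\[
 Q^k(d\omega d\eta)=P(d\omega)\,R^{k,\omega_0}(d\eta\mid B_k(\omega)),\qquad
 N^k(d\omega d\eta)=P(d\omega)\,R^{k,\omega_0}(d\eta),
\]
and let $P^k$ be the second marginal of $Q^k$. Under $Q^k$, we have
$\eta_0=\omega_0$ and $d(\omega,\eta)<r_k(\omega)$ almost surely. The
first property gives $P^k_0=\mu_0$. The second one gives
$|\int f\,dP^k-\int f\,dP|\le\int r_k\,dP$ for all $1$-Lipschitz
functions $f$, so that $P^k\to P$.

The second marginal of $N^k$ is $R^k$, and $dQ^k/dN^k$ equals
$1/R^{k,\omega_0}(B_k(\omega))$, $Q^k$-almost surely. By (A3) and
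\eqref{eq-radius},
\begin{align*}
 \CC^k(P^k)\le\frac1kH(Q^k|N^k)
 &=\int_\Omega-\frac1k\log R^{k,\omega_0}(B_k(\omega))\,P(d\omega)\\
 &\le\CC(P)+\int_\Omega r_k\,dP,
\end{align*}
which proves (c).

\Step{(d)}
Let $(P^{(n)})$ be a sequence in $\{\CC\le M\}$, and fix a metric for the
topology of $\PO$. By (c), there are $k_1<k_2<\cdots$ and measures
$P^{k_n}$ within distance $1/n$ of $P^{(n)}$ such that
$\CC^{k_n}(P^{k_n})\le M+1/n$. By (b), a subsequence of $(P^{k_n})$
converges to some $P$. The same subsequence of $(P^{(n)})$ converges to
$P$, and $\CC(P)\le M$ by (a). \qed

\subsection*{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{thm-dynamic}]
The functions $\CC^k$ and $\CC$ are convex and coercive, by (A2) and
Proposition \ref{prop-main}(d). The constraint $P_1=\nu$ defines a closed
convex set. Hence each of \eqref{Sk} and \eqref{MKdyn} has a nonempty
convex compact set of solutions whenever its value is finite. For
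\eqref{Sk}, this set is a single point by strict convexity.

Suppose that, along an infinite set of integers, $\nu^k\to\nu$ and the
values $T^k(\nu^k)$ are finite and tend to some $\ell<\infty$. By
Proposition \ref{prop-main}(b), the corresponding solutions of \eqref{Sk}
form a relatively compact sequence. By the continuity of $X_1$ and
Proposition \ref{prop-main}(a), each of its limit points $P$ satisfies
\begin{equation}\label{eq-limit}
 P_1=\nu\qquad\text{and}\qquad T(\nu)\le\CC(P)\le\ell.
\end{equation}
This proves that $\liminf_kT^k(\nu^k)\ge T(\nu)$ whenever $\nu^k\to\nu$.

If $T(\mu_1)=\infty$, then $\mu_1^k=\mu_1$ is a recovery sequence.
Otherwise, let $P$ solve \eqref{MKdyn} with $\nu=\mu_1$, take $(P^k)$
from Proposition \ref{prop-main}(c) and put $\mu_1^k=P^k_1$. Then
$\mu_1^k\to\mu_1$ and
$\limsup_kT^k(\mu_1^k)\le\limsup_k\CC^k(P^k)\le T(\mu_1)$. This
proves (1).

In the situation of (2), $T^k(\mu_1^k)$ is finite for all large $k$, so
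that $\Ph^k$ exists and is unique. Apply the argument leading to
\eqref{eq-limit} with $\nu^k=\mu_1^k$ and $\ell=T(\mu_1)$. It shows that
$(\Ph^k)$ is relatively compact and that its limit points solve
\eqref{MKdyn}. Finally, a relatively compact sequence with only one limit
point converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-static}]
Take $\Omega=\XXX$ with its two projections,
$R^{k,x}=\delta_x\otimes\rho^{k,x}$ and $C=c$. Then (H) follows from
(H$_{01}$) by (A4), applied to $y\mapsto(x,y)$. Hence $c$ is Borel, and
Theorem \ref{thm-dynamic} is the desired statement. With the same choice,
Proposition \ref{prop-main} gives the $\Gamma$-convergence of the static
functionals on $\PXX$, which is \cite[Proposition 3.1]{Leo12}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-link}]
Hypothesis (H$_{01}$) follows from (H) by (A4), applied to $X_1$. Since
$R^k_{01}=\rho^k$, (A3) gives $H(P|R^k)\ge H(P_{01}|\rho^k)$ for all $P$.
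Conversely, if $\pi\in\PXX$ has a density $g$ with respect to $\rho^k$,
then
\[
 P^\pi:=g(X_0,X_1)\,R^k=\int_{\XXX}R^{k,xy}\,\pi(dxdy)
\]
satisfies $P^\pi_{01}=\pi$ and $H(P^\pi|R^k)=H(\pi|\rho^k)$. Therefore
$T^k=T^k_{01}$. By Theorems \ref{thm-static} and \ref{thm-dynamic}, this
sequence $\Gamma$-converges both to $T_{01}$ and to $T$, so that
$T=T_{01}$. This proves (1). We also see that $P^{\pih^k}$ solves
\eqref{Sk} with $\nu=\mu_1^k$, and (2) follows from uniqueness.

For (3), let $P_0=\mu_0$ and $P_1=\mu_1$. As $C\ge c(X_0,X_1)$,
\[
 \int_\Omega C\,dP\ge\int_{\XXX}c\,dP_{01}\ge T_{01}(\mu_1)=T(\mu_1).
\]
The measure $P$ is optimal exactly when both inequalities are equalities.
Since $T(\mu_1)<\infty$, this means that $P_{01}$ solves \eqref{MK} and
that $C=c(X_0,X_1)$, $P$-almost surely. The latter condition is
equivalent to $P^{xy}(\Gamma^{xy})=1$ for $P_{01}$-almost every $(x,y)$.

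Under the two uniqueness assumptions, any solution $P$ therefore has
$P_{01}=\pih$ and $P^{xy}=\delta_{\gamma^{xy}}$ for $\pih$-almost every
$(x,y)$. A solution exists by Theorem \ref{thm-dynamic}. Hence the
mixture $\Ph$ is well defined and is the only solution, and
$\Ph^k\to\Ph$ by the same theorem.
\end{proof}

\appendix

\section{Standard facts}

Here $E$ and $E'$ are Polish spaces.

\begin{enumerate}
\item[(A1)] \emph{Narrow convergence} \cite[Chapter 1 and Appendix
III]{Bil68}. Every $P\in\mathrm{P}(E)$ is outer regular, and
$\mathrm{P}(E)$ is metrizable. The convergence $P^k\to P$ is equivalent
to $\int f\,dP^k\to\int f\,dP$ for all bounded Lipschitz $f$, and also to
$\liminf_kP^k(G)\ge P(G)$ for all open $G$ (portmanteau theorem). Tight
subsets of $\mathrm{P}(E)$ are relatively compact (Prokhorov's theorem).

\item[(A2)] \emph{Entropy with a fixed reference}
\cite[Lemma 1.4.3]{DE97}. For $R\in\mathrm{P}(E)$, the function
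$H(\cdot|R):\mathrm{P}(E)\to[0,\infty]$ is coercive and convex, and it is
strictly convex on the set where it is finite.

\item[(A3)] \emph{Entropy decreases under mappings.} If
$P,R\in\mathrm{P}(E)$ and $\phi:E\to E'$ is Borel, then
$H(\phi\pf P|\phi\pf R)\le H(P|R)$. Indeed, when $P\ll R$, the density of
$\phi\pf P$ is the conditional expectation of $dP/dR$ given $\phi$ under
$R$, and Jensen's inequality applies to $t\log t$.

\item[(A4)] \emph{Contraction principle} \cite[Theorem 4.2.1]{DZ98}. If
$(m_k)$ satisfies the LDP on $E$ with a coercive rate function $I$ and
$\phi:E\to E'$ is continuous, then $(\phi\pf m_k)$ satisfies the LDP on
$E'$ with the coercive rate function $y\mapsto\inf\{I(z):\phi(z)=y\}$.
\end{enumerate}

\end{document}
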